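# Quadratic Weighted Complementarity Problems with an Everywhere Monotone Jacobian Kernel Are Linear

Claude

*Autonomous unpublished manuscript*

Abstract—**Smoothing Newton methods for the general weighted complementarity problem are analyzed under a rank and monotonicity condition on the Jacobian of the defining map $G(x,s,y)$. We ask how nonlinear a polynomial problem can be under this condition. If $G$ is quadratic and the condition holds everywhere, we prove that every level set of $G$ projects onto an affine subspace of $(x,s)$-space. The problem then has the same solution pairs $(x,s)$ as its linearization at any zero of $G$. This follows from a curvature estimate that depends on neither the dimension nor the coefficients. If $G$ is quadratic and the condition holds only for $x,s>0$, the $(x,s)$-components of the weighted paths extend holomorphically to an explicit domain. Given a strictly feasible point and a bound on the $y$-components of kernel vectors, this yields a path-following method with an explicit iteration bound. For cubic maps, deciding solvability is NP-hard even when the condition holds everywhere and a zero of $G$ is given.**

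Index Terms—**weighted complementarity problem, quadratic map, monotonicity, analytic continuation, path-following method.**

## I. Introduction

GIVEN a map $G:R^{2n+m}\to R^{n+m}$ and a weight $w\in R^n_+$, the weighted complementarity problem (WCP) asks for $z=(x,s,y)\in R^n\times R^n\times R^m$ with

$$x\ge0,\quad s\ge0,\quad G(x,s,y)=0,\quad xs=w, \tag{1}$$

where products of vectors are taken componentwise. When $G$ is affine, (1) is called a linear WCP (WLCP).

Potra [1] introduced the WCP and gave interior-point methods for the monotone WLCP. For nonlinear $G$, Liu, Zhang and Chen [2] analyzed a smoothing Newton method under the condition that, at every point,

$$\operatorname{rank}G'_y=m,\qquad G'\Delta z=0\ \Longrightarrow\ \langle\Delta x,\Delta s\rangle\ge0. \tag{2}$$

Conditions of this type also appear in [3, 4]. Both test problems in [2] have an affine $G$, including the one presented as nonlinear. This suggests a question: *is there a genuinely nonlinear WCP whose map is quadratic and satisfies (2) everywhere?*

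For explicit maps $G=s-g(x)$, the answer is negative for an elementary reason. The symmetric part of $g'$ is affine and positive semidefinite, hence constant, and a map with a skew-symmetric Jacobian is affine. This argument does not apply to (1). There the kernel of $G'(z)$ depends rationally on $z$, and bounded rational functions need not be constant. Moreover, the free variables $y$ allow any polynomial system to be rewritten as a quadratic one.

The closest earlier results concern the Jacobian conjecture. Its quadratic case is due to Wang [5] and has a short proof by a midpoint identity, see [6]. Kurdyka and Rusek [7] showed that a quadratic map of $R^N$ with nowhere vanishing Jacobian determinant is a bijection with a rational inverse, see also [8]. Their theorem shows that the level sets in our question are rational. Our additional observation is that (2) also controls the imaginary parts of the *complex* points of these level sets. It leads to the following results, which to our knowledge are new.

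1) If $G$ is quadratic and (2) holds everywhere, then (1) has the same solution pairs $(x,s)$ as a monotone WLCP (Theorem 2). If (2) holds only for $(x,s)$ in a ball of radius $R$ and all $y$, the projected level sets have curvature at most $30/R$ at the center (Theorem 1).

2) If $G$ is quadratic and (2) holds only for $x,s>0$, nonlinear problems do occur. Their weighted paths have a domain of analyticity that is independent of $G$ (Theorem 3). With a strictly feasible start and an extra condition on $y$, which is vacuous for $m=0$, we obtain an iteration bound (Theorem 4).

3) Suppose that (2) holds everywhere, a zero of $G$ is given, the data are rational and $w=(1,\dots,1)^T$. Then solvability is decidable in polynomial time in degree two and is NP-hard in degree three (Theorem 5).

Concerning 2), Nesterov and Nemirovskii [9] obtained polynomial bounds for convex quadratically constrained programs and for explicit quadratic monotone operators. We know of no earlier bound for implicit quadratic maps. Taylor steps along the central path are a standard tool [10, 11].

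Section II contains the assumptions and two lemmas on complex zeros. Section III answers the question above, and Section IV treats the positive orthant. Section V gives examples and the cubic case, and Section VI concludes.

## II. Preliminaries

Put $N=2n+m$ and $p=(x,s)$. We use Minty's coordinates [12],

$$u=(x+s)/\sqrt2,\qquad v=(x-s)/\sqrt2,$$

so that $\|p\|^2=2\|u\|^2-2\langle x,s\rangle$. Norms are Euclidean, and $\mathbf 1$ is the vector of ones. A *quadratic map* is a real polynomial map of degree at most two. We also evaluate such maps at complex points.

The next two conditions refer to a point $z\in R^N$. Each theorem states where they are required.

**Assumption 1.** The matrix $G'_y(z)$ has rank $m$, and $\langle\Delta x,\Delta s\rangle\ge0$ for all $\Delta z\in\ker G'(z)$.

**Assumption 2** (with constant $\gamma\ge1$). The matrix $G'_y(z)$ has rank $m$, and $\|\Delta p\|\le\gamma\|\Delta u\|$ for all $\Delta z\in\ker G'(z)$.

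Assumption 1 is exactly Assumption 2 with $\gamma^2=2$. The weaker $P_*(\kappa)$ inequality $\langle\Delta x,\Delta s\rangle\ge-4\kappa\sum_i(\Delta x_i\Delta s_i)_+$ gives $\gamma^2=2+4\kappa$, because $\Delta x_i\Delta s_i\le\Delta u_i^2/2$.

Under Assumption 2, a kernel vector with $\Delta u=0$ vanishes. Hence $z\mapsto(G(z),u)$ has a nonsingular Jacobian, and the level set of $G$ through the point is locally an analytic graph

$$v=V(u),\qquad y=Y(u). \tag{3}$$

**Lemma 1.** Let $F$ be a quadratic map on $R^N$. For $z,\tilde z\in\mathbb C^N$,

$$F(z)-F(\tilde z)=F'\Big(\frac{z+\tilde z}2\Big)(z-\tilde z), \tag{4}$$

$$\operatorname{Im}F(z)=F'(\operatorname{Re}z)\operatorname{Im}z. \tag{5}$$

If $F'$ is square and nonsingular on a convex set $\Omega\subseteq R^N$, then $F$ has at most one complex zero with real part in $\Omega$.

**Proof.** Identity (4) follows by expanding $F$ about the midpoint, and (5) is the case $\tilde z=\bar z$. A zero with real part in $\Omega$ is real by (5). Two such zeros coincide by (4). ∎

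In particular,

$$G(z)\text{ is real}\ \Longrightarrow\ \operatorname{Im}z\in\ker G'(\operatorname{Re}z). \tag{6}$$

The next lemma serves as a local substitute for the rationality theorem of [7]. The set $W$ may be unbounded, which matters because we have no control over $y$.

**Lemma 2.** Let $E:\mathbb C^N\times\mathbb C\to\mathbb C^N$ be polynomial, with $E(z^0,0)=0$ and $E'_z(z^0,0)$ nonsingular. Let $W\subseteq\mathbb C^N$ be an open set containing $z^0$, and let $D\subseteq\mathbb C$ be a domain containing $0$. Suppose that

(a) the set of zeros of $E$ in $W\times D$ is closed in $\mathbb C^N\times D$;

(b) for every real $\zeta$ near $0$, the map $E(\cdot,\zeta)$ has at most one zero in $W$.

Then the local solution of $E(z(\zeta),\zeta)=0$, $z(0)=z^0$, extends meromorphically to $D$. Away from its poles it takes values in $W$.

**Proof.** The irreducible component of $\{E=0\}$ through $(z^0,0)$ is an algebraic curve. Let $X$ be the normalization of its projective closure. Then $X$ is a compact Riemann surface, $z$ and $\zeta$ are meromorphic on $X$, and $\zeta$ is nonconstant. The map $(z,\zeta)$ is injective outside a finite subset of $X$.

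Let $U$ be the component of $\zeta^{-1}(D)$ containing the point over $(z^0,0)$. The map $\zeta:U\to D$ is proper, so it is a branched covering of some degree $d\ge1$.

Removing the finitely many poles of $z$ leaves $U$ connected. In the remaining set, the condition $z\in W$ defines a nonempty open subset, which is closed by (a). Thus $z\in W$ on all of $U$ away from the poles.

It follows that, for all but finitely many values $\zeta\in D$, the fiber in $U$ gives $d$ distinct zeros of $E(\cdot,\zeta)$ in $W$. By (b), $d=1$. Hence $\zeta|_U$ is biholomorphic, and $z\circ(\zeta|_U)^{-1}$ is the required extension. ∎

## III. Linearity of Quadratic Problems

We first prove the curvature estimate.

**Theorem 1.** Let $G$ be quadratic, let $z^0\in R^N$ and let $R>0$. Suppose that Assumption 2 holds with constant $\gamma$ at every $z=(p,y)$ with $\|p-p^0\|\le R$. Then the graph (3) through $z^0$ satisfies

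$$\|V''(u^0)[h,h]\|\le\frac{15\gamma^2}{R}\|h\|^2\qquad\text{for all }h\in R^n. \tag{7}$$

Under Assumption 1 the constant is $30/R$.

**Proof.** Replacing $G(z)$ by $G(z^0+Rz)-G(z^0)$ multiplies $V''$ by $R$. We may therefore assume that $z^0=0$, $G(0)=0$ and $R=1$. Fix a real unit vector $h$, and define

$$f(p)=\sum_{j=1}^{2n}p_j^2,\qquad E(z,\zeta)=\begin{pmatrix}G(z)\\ u-\zeta(1-f(p))h\end{pmatrix}.$$

The matrix $E'_z(0,0)$ is the Jacobian of $(G,u)$, so it is nonsingular. We apply Lemma 2 with

$$W=\{z:\|\operatorname{Re}p\|<1,\ \|\operatorname{Im}p\|<1\},\qquad D=\{|\zeta|<r\},\qquad r=\frac1{\sqrt5\,\gamma}.$$

To check (b), let $\zeta\in D$ be real, and let $z$ be real with $\|p\|<1$. If $E'_z(z,\zeta)\Delta z=0$, then $\Delta z\in\ker G'(z)$ and $\Delta u=-2\zeta\langle p,\Delta p\rangle h$. Hence

$$\|\Delta p\|\le\gamma\|\Delta u\|\le2\gamma|\zeta|\,\|\Delta p\|.$$

Since $2\gamma|\zeta|<1$, we get $\Delta p=0$, and the rank condition gives $\Delta y=0$. The map $E(\cdot,\zeta)$ is quadratic, so (b) follows from Lemma 1.

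For (a), it suffices to exclude a zero $(z,\zeta)\in\partial W\times D$. At such a zero put $\alpha=\|\operatorname{Re}p\|$ and $\beta=\|\operatorname{Im}p\|$, so that $\max\{\alpha,\beta\}=1$. We have

$$|1-f(p)|^2\le(1-\alpha^2+\beta^2)^2+4\alpha^2\beta^2\le5\beta^2. \tag{8}$$

Indeed, the middle expression is $\beta^4+4\beta^2$ if $\alpha=1$, and $4+\alpha^4$ if $\beta=1$. Combining (6), Assumption 2 and (8) gives

$$\beta\le\gamma\|\operatorname{Im}u\|\le\gamma|\zeta|\,|1-f(p)|\le\sqrt5\,\gamma|\zeta|\,\beta.$$

Thus $\beta=0$ and $\alpha=1$. Then $u=0$ by (8), and $z$ is real by (6) and the rank condition. Now (4) gives $z\in\ker G'(z/2)$, so $\|p\|\le\gamma\|u\|=0$. This contradicts $\alpha=1$ and proves (a).

By Lemma 2, $p(\zeta)$ is meromorphic on $D$ with $\|p(\zeta)\|\le\sqrt2$, so it is holomorphic. Since $p(\zeta)=O(\zeta)$, we have $u(\zeta)=\zeta h+O(\zeta^3)$. Therefore

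$$v(\zeta)=\zeta V'(0)h+\tfrac12\zeta^2V''(0)[h,h]+O(\zeta^3).$$

Cauchy's estimate yields $\|V''(0)[h,h]\|\le2\sqrt2/r^2=10\sqrt2\,\gamma^2<15\gamma^2$. ∎

**Theorem 2.** Let $G$ be quadratic. Suppose that Assumption 1, or more generally Assumption 2 with a fixed $\gamma$, holds at every point of $R^N$. Then $G$ is surjective, and for every $z^0\in R^N$,

$$\{p:G(p,y)=G(z^0)\text{ for some }y\}=\{p^0+\Delta p:\Delta z\in\ker G'(z^0)\}. \tag{9}$$

The vector $y$ on the left is determined by $p$. In particular, if $G(z^0)=0$, then for every $w\ge0$ the WCP (1) has the same solution pairs $(x,s)$ as the WLCP

$$x\ge0,\quad s\ge0,\quad G'(z^0)(z-z^0)=0,\quad xs=w. \tag{10}$$

**Proof.** The map $z\mapsto(G(z),u)$ has a nonsingular Jacobian everywhere, so it is injective by (4). Every injective polynomial map $R^N\to R^N$ is surjective [13]. Hence this map is a diffeomorphism, and every level set of $G$ is a graph (3) over all of $R^n$.

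Apply Theorem 1 at each point of this graph and let $R\to\infty$. We obtain $V''\equiv0$. The graph of $V$ thus equals its affine tangent space at $p^0$, which is the right side of (9). ∎

**Remark 1.** The map $G$ itself need not be affine. Let $n=m=2$, let $J$ be the rotation by a right angle, and take

$$G=(s-y_1Jx,\ y_1-1,\ y_2-x_1^2).$$

Assumption 1 holds everywhere, but $y_2$ depends nonlinearly on $p$. The direction of the subspace (9) also changes with the level, so the linearization in (10) cannot be taken at an arbitrary point.

## IV. A Path-Following Method and Its Convergence Properties

In this section $G$ is quadratic, and Assumption 1 is required only on

$$\Omega_+=\{z\in R^N:x>0,\ s>0\}.$$

Put $F(z)=(G(z),xs)$. Its Jacobian is nonsingular on $\Omega_+$. Indeed, $F'(z)\Delta z=0$ implies $0\le\langle\Delta x,\Delta s\rangle=-\sum_i(s_i/x_i)\Delta x_i^2$, which forces $\Delta x=\Delta s=0$ and then $\Delta y=0$.

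Define the open convex cone

$$\mathcal D=\Big\{\omega\in\mathbb C^n:\ 2\operatorname{Re}\omega_j>\sum_{i\ne j}\big(|\omega_i|-\operatorname{Re}\omega_i\big)\text{ for all }j\Big\}. \tag{11}$$

It contains every positive real vector.

**Theorem 3.** Let $G$ be quadratic and satisfy Assumption 1 on $\Omega_+$. Let $z^0\in\Omega_+$, $c=x^0s^0$ and $b\in R^n$. Then the local solution of

$$G(z(\zeta))=G(z^0),\qquad x(\zeta)s(\zeta)=c+\zeta b,\qquad z(0)=z^0 \tag{12}$$

extends meromorphically to $D=\{\zeta:c+\zeta b\in\mathcal D\}$. All components of $x(\zeta)$ and $s(\zeta)$ are holomorphic on $D$ and have positive real parts.

**Proof.** We use Lemma 2 with $E=F(z)-F(z^0)-\zeta(0,b)$ and $W=\{z:\operatorname{Re}z\in\Omega_+\}$. Condition (b) follows from Lemma 1.

Suppose that $(z,\zeta)\in\partial W\times D$ is a limit of zeros of $E$ in $W\times D$. Then $\omega=xs$ lies in $\mathcal D$. By (6), Assumption 1 and continuity, $\langle\operatorname{Im}x,\operatorname{Im}s\rangle\ge0$. For every $i$,

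$$2\operatorname{Im}x_i\operatorname{Im}s_i=\operatorname{Re}(x_i\bar s_i)-\operatorname{Re}\omega_i\le|\omega_i|-\operatorname{Re}\omega_i.$$

For some $j$ we have $\operatorname{Re}x_j\operatorname{Re}s_j=0$, and then $\operatorname{Im}x_j\operatorname{Im}s_j=-\operatorname{Re}\omega_j$. Summing gives

$$0\le-2\operatorname{Re}\omega_j+\sum_{i\ne j}\big(|\omega_i|-\operatorname{Re}\omega_i\big),$$

contrary to (11). So (a) holds.

A meromorphic function whose real part is positive outside a finite set has no poles. By the minimum principle, its real part is positive everywhere. This proves the last assertion. ∎

An algorithm must also update $y$, which Theorem 3 does not bound. For $p>0$, let $\nu(p)=\max_j\max\{p_j,1/p_j\}$.

**Assumption 3.** There is $\Lambda\ge1$ such that $\|\Delta y\|\le\Lambda\nu(p)\|\Delta p\|$ for all $z\in\Omega_+$ and $\Delta z\in\ker G'(z)$.

This is vacuous for $m=0$. It also holds when $G'_y$ is constant of rank $m$, since $G'_p$ is then affine in $p$ alone. Example 2 gives a further class.

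Write $F(z+a)=F(z)+F'(z)a+Q(a,a)$ with $Q$ symmetric and bilinear. Fix $q\ge1$ such that $\|Q(a,\tilde a)\|\le q\|a\|\|\tilde a\|$. For $c>0$, put

$$\sigma(c,b)=\frac{\|b/\sqrt c\|}{\sqrt{\min_ic_i}}.$$

**Algorithm 1.**

Step 0. Take $z^0\in\Omega_+$ with $G(z^0)=0$ and $c=x^0s^0\ne w$. Choose $0<\epsilon<\min\{1,\|c-w\|\}$. Define

$$\rho=\max\{1,\sigma(c,c-w)\},\qquad t_k=\Big(1-\frac1{20\rho}\Big)^k,\qquad w^k=w+t_k(c-w),$$

$$T=\Big\lceil20\rho\ln\frac{2\|c-w\|}\epsilon\Big\rceil,\qquad\eta=\min\Big\{\frac\epsilon{2T},\frac{t_T\min_ic_i}{20}\Big\}.$$

Let $K$ be the least positive integer with $700\,qn\Lambda^2(3^T\nu(p^0))^4\,2^{-K/2}\le\eta$. Start with $k=0$.

Step 1. If $k=T$, output $z^k$ and stop. Otherwise put $b^k=w^{k+1}-x^ks^k$.

Step 2. Factorize $F'(z^k)$ and solve in turn

$$F'(z^k)a_1=(0,b^k),\qquad F'(z^k)a_j=-\sum_{i=1}^{j-1}Q(a_i,a_{j-i}),\quad2\le j\le K. \tag{13}$$

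Step 3. Put $z^{k+1}=z^k+a_1+\dots+a_K$, increase $k$ by one and go to Step 1.

No corrector is used. An iterate may leave $\{G=0\}$, but Theorem 3 applies to whichever level set it lies on.

**Lemma 3.** Suppose that Assumption 1 holds on $\Omega_+$ and that Assumption 3 holds. If $z^k\in\Omega_+$ and $\sigma(x^ks^k,b^k)\le1/8$, then $p^k/3\le p^{k+1}\le5p^k/3$ and

$$\|F(z^{k+1})-F(z^k)-(0,b^k)\|\le700\,qn\Lambda^2\nu(p^k)^4\,2^{-K/2}. \tag{14}$$

**Proof.** Write $d=x^ks^k$, $b=b^k$ and $\nu=\nu(p^k)$. Let $|\zeta|\le4$ and $\omega=d+\zeta b$. Since $|b_i|/d_i\le\sigma(d,b)$, we have $\operatorname{Re}\omega_i\ge d_i/2$. Hence

$$\sum_i\big(|\omega_i|-\operatorname{Re}\omega_i\big)=\sum_i\frac{(\operatorname{Im}\omega_i)^2}{|\omega_i|+\operatorname{Re}\omega_i}\le16\sum_i\frac{b_i^2}{d_i}\le\frac14\min_id_i,$$

so $\omega\in\mathcal D$. Theorem 3 therefore applies on this disc to the path $z(\zeta)$ starting at $z^k$. Comparing powers of $\zeta$ shows that its Taylor coefficients $a_j=(a_j^p,a_j^y)$ obey (13).

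Carathéodory's inequality for functions with positive real part gives $|a_j^p|\le2\cdot4^{-j}p^k$ componentwise. Thus $|p^{k+1}-p^k|\le2p^k/3$, which is the first assertion.

For $|\zeta|<2$, the same bound gives $|\operatorname{Im}p(\zeta)|\le2p^k$, and Harnack's inequality gives $p^k/3\le\operatorname{Re}p(\zeta)\le3p^k$. By (6) and Assumption 3, away from poles,

$$\|\operatorname{Im}y(\zeta)\|\le\Lambda\cdot3\nu\cdot2\|p^k\|\le6\sqrt{2n}\,\Lambda\nu^2.$$

So $y$ has no poles in $|\zeta|<2$. For $r<2$ and $j\ge1$,

$$a_j^yr^j=\frac{\mathrm i}\pi\int_0^{2\pi}\operatorname{Im}y(re^{\mathrm it})\,e^{-\mathrm ijt}\,dt.$$

Letting $r\to2$ and adding the bound on $a_j^p$, we obtain $\|a_j\|\le13\sqrt{2n}\,\Lambda\nu^2\,2^{-j}$.

By (13), the vector in (14) is the sum of $Q(a_i,a_j)$ over $i,j\le K$ with $i+j>K$. Its norm is at most

$$338\,qn\Lambda^2\nu^4\sum_{l>K}(l-1)2^{-l}=338\,qn\Lambda^2\nu^4(K+1)2^{-K}.$$

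Now (14) follows from $K+1\le2\cdot2^{K/2}$. ∎

**Theorem 4.** Let $G$ be quadratic, and suppose that Assumption 1 holds on $\Omega_+$ and that Assumption 3 holds. In exact arithmetic, Algorithm 1 is well defined and its output satisfies

$$x>0,\qquad s>0,\qquad\|G(z)\|\le\epsilon,\qquad\|xs-w\|\le\epsilon.$$

It takes $T=O(\rho\log(2\|c-w\|/\epsilon))$ iterations. Each uses one factorization, $K$ solves with the factors and $O(K^2)$ evaluations of $Q$, where

$$K=O\big(T+\log(qn\Lambda\nu(p^0)/\epsilon)\big).$$

If $w=0$ and $c$ is a multiple of $\mathbf 1$, then $\rho=\sqrt n$.

**Proof.** We show by induction on $k\le T$ that

$$z^k\in\Omega_+,\quad\nu(p^k)\le3^k\nu(p^0),\quad\|x^ks^k-w^k\|\le\eta,\quad\|G(z^k)\|\le k\eta. \tag{15}$$

This is clear for $k=0$. Assume it for some $k<T$. Since $w^k\ge t_kc$, the choice of $\eta$ gives $x^ks^k\ge\frac{19}{20}t_kc$. Also,

$$b^k=-\frac{t_k}{20\rho}(c-w)+(w^k-x^ks^k).$$

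The function $\sigma$ is nonincreasing and homogeneous of degree $-1$ in its first argument. It is a norm in its second argument, with $\sigma(c,b)\le\|b\|/\min_ic_i$. Therefore

$$\sigma(x^ks^k,b^k)\le\frac{20}{19t_k}\Big(\frac{t_k}{20}+\frac{t_T}{20}\Big)\le\frac2{19}<\frac18.$$

Lemma 3 applies, and the right side of (14) is at most $\eta$. This proves (15) for $k+1$.

The accuracy claims follow from (15) with $k=T$ and from $t_T\|c-w\|\le\epsilon/2$. The bound on $K$ follows from its definition, because $t_T\ge2^{-T}$ and $\min_ic_i\ge\nu(p^0)^{-2}$. ∎

## V. Examples and the Cubic Case

**Example 1.** The following maps show the limits of Section III.

1) The order $1/R$ in (7) is optimal. For $n=1$, the map $G=v-u^2/(2R)$ satisfies Assumption 1 on $\|p\|\le R$, and $V''=1/R$.

2) Assumption 1 on $\{G=0\}$ alone does not force linearity. The quadratic map $G=(s-xy,\ y-x^2)$ satisfies it there, and its zero set projects onto $s=x^3$.

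3) Nonsingularity of the smoothing Newton matrix does not force linearity either. For $G=(s_1-x_1-x_2^2,\ s_2-x_2)$, the system $G'\Delta z=0$, $D_x\Delta x+D_s\Delta s=0$ has only the zero solution for all positive diagonal matrices $D_x,D_s$.

**Example 2.** Let $g_0,\dots,g_n$ be convex quadratic functions on $R^m$ with $\sum_{i=0}^n\nabla^2g_i\succeq\lambda I$ for some $\lambda>0$. Put $g=(g_1,\dots,g_n)$. The optimality conditions for minimizing $g_0$ subject to $g\le0$ correspond to

$$G=\Big(s+g(y),\ \nabla g_0(y)+\sum_{i=1}^nx_i\nabla g_i(y)\Big).$$

On $\Omega_+$, the matrix $\nabla^2g_0+\sum_ix_i\nabla^2g_i$ is positive definite, and kernel vectors satisfy

$$\langle\Delta x,\Delta s\rangle=\Delta y^T\Big(\nabla^2g_0+\sum_ix_i\nabla^2g_i\Big)\Delta y\ge\frac\lambda{\nu(p)}\|\Delta y\|^2.$$

So the hypotheses of Theorem 4 hold.

For $g_0=-y$ and $g_1=y^2/2-1$, the feasible pairs form the arc $s=1-1/(2x^2)$, $x\ge1/\sqrt2$. By Theorem 2, no quadratic map satisfying Assumption 1 everywhere has these feasible pairs, however many free variables are added.

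**Example 3.** On the central path $xs=\mu\mathbf 1$, the cone (11) becomes the sector

$$\cos(\arg\mu)>1-\frac2{n+1}.$$

This is nearly optimal even for linear programming. Let $n\ge2$, $m=1$ and

$$G=\big(\mathbf 1^Tx-1,\ s-y\mathbf 1-(0,1,\dots,1)^T\big).$$

Along the path, $s_1^2+(1-n\mu)s_1-\mu=0$. The discriminant has simple zeros at $\mu=e^{\pm\mathrm i\theta}/n$ with $\cos\theta=1-2/n$, and these are branch points of $s_1$.

We now turn to degree three.

**Theorem 5.** Consider the problem of deciding whether (1) is solvable for $w=\mathbf 1$. The input is a polynomial map $G$ with rational coefficients, promised to satisfy Assumption 1 everywhere, and a rational zero $z^0$ of $G$.

(i) If $\deg G\le2$, this problem is decidable in polynomial time, and (1) has at most one solution.

(ii) If $\deg G\le3$, it is NP-hard. There are also instances with $n+m=O(k)$ that have at least $2^k$ isolated solution pairs $(x,s)$.

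**Proof.** (i) Uniqueness follows from Lemma 1 applied to $(G,xs-\mathbf 1)$ on $\Omega_+$. By Theorem 2, it remains to decide solvability of (10).

Any solution of (10) is strictly feasible. Conversely, take a strictly feasible point of (10), with product vector $c$. Apply Theorem 3 to the affine map in (10) with $b=\mathbf 1-c$. Then $[0,1]\subset D$. The vector $p(1)$ is real and positive, lies in the affine subspace (9), and satisfies $xs=\mathbf 1$. Thus solvability is equivalent to strict feasibility, which linear programming decides in polynomial time.

(ii) Pinchuk [14] constructed a non-injective polynomial map $P:R^2\to R^2$ with rational coefficients and nowhere vanishing Jacobian determinant. Since $P$ is open, there is a rational point $a$ whose fiber $P^{-1}(P(a))$ contains another point. This fiber is a discrete algebraic set, so it is finite.

By interpolation and rounding, choose a polynomial $\chi$ with rational coefficients such that $|\chi(a)-1|<1/10$ and $|\chi|<1/10$ on the rest of the fiber. Define

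$$H(\xi,t)=\big(P(\xi)-P(a),\ t-\chi(\xi)\big).$$

This map has an everywhere nonsingular Jacobian and finitely many zeros, one of which is rational. At each zero, $t$ is within $1/10$ of $0$ or of $1$, and both cases occur.

We lower the degree by the device of Bass, Connell and Wright [6]. Suppose that a component $H_i$ contains a term $\lambda M_1M_2$ of the top degree $d\ge4$, where $M_1$ and $M_2$ are monomials of degrees $2$ and $d-2$. Add two variables $\tau_1,\tau_2$ and two components $\tau_1+M_1$, $\tau_2+M_2$. Then replace $H_i$ by

$$H_i-\lambda(\tau_1+M_1)(\tau_2+M_2).$$

This removes one term of degree $d$ and creates only terms of lower degree. The Jacobian determinant is unchanged, and the zeros correspond bijectively, with rational zeros preserved. After finitely many steps we obtain a fixed map $H:R^\ell\to R^\ell$ of degree at most three with all the properties above.

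Now take a 3-SAT formula with $k$ variables and $n$ clauses. Let $y=(y^1,\dots,y^k)\in R^{k\ell}$, and let $t_i$ be the $t$-coordinate of $y^i$. Represent the $i$th variable by $t_i$ and its negation by $1-t_i$. Let $L_j$ be the sum of the three literals in clause $j$, and put

$$G=\big(H(y^1),\dots,H(y^k),\ s_1-L_1+\tfrac12,\dots,s_n-L_n+\tfrac12\big).$$

The matrix $G'_y$ has full column rank, and every kernel vector has $\Delta y=0$ and $\Delta s=0$. So Assumption 1 holds everywhere. The rational zero of $H$ gives a rational zero of $G$.

Each zero of $G$ determines a truth assignment by rounding the $t_i$, and every assignment occurs. A satisfied clause has $L_j>7/10$, and an unsatisfied clause has $L_j<3/10$. Hence $s>0$ exactly when the assignment satisfies the formula. In that case $x=\mathbf 1/s$ completes a solution of (1). This proves NP-hardness.

Finally, take $n=k$ and replace the clause equations by $s_i=1+t_i$. The resulting problem has finitely many solution pairs, and at least $2^k$ of them. ∎

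## VI. Conclusions

For quadratic maps, the rank and monotonicity condition of [2], imposed at every point, admits only problems that are linear in $(x,s)$. One zero of $G$ is enough to write down the equivalent WLCP. Imposed only on the positive orthant, the condition admits nonlinear quadratic problems. Under Assumption 3, their paths can be followed from a strictly feasible point within the bound of Theorem 4. For cubic maps, the global condition gives neither uniqueness nor, unless P = NP, a polynomial solvability test.

Two questions are not settled here: the complexity of finding a zero of $G$ in the setting of Theorem 2, and whether the pair $(x,s)$ can be computed efficiently in the setting of Theorem 3 without Assumption 3.
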